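# A Few Input Coordinates Control Every Output of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir, Safran, Ronen and Dunkelman argued heuristically that about $k$ input coordinates suffice to steer a ReLU network with $k$ outputs, whatever its depth. We determine when such steering is possible for networks with Gaussian weights and arbitrary biases. At fixed depth, the network is surjective once its input and hidden layers are a constant factor wider than its output. For $d$ inputs, depth $L$ and polynomial width, reaching every output takes $\Theta(k+kL^2/\log(edL/k))$ coordinates. If $\log d$ exceeds a constant multiple of $L^2+\log k$, a single set of $k+1$ coordinates takes every input to every output, which is optimal up to one coordinate. For large $k$ and $L$, surjectivity has a sharp threshold at $k=9\pi^2d\log L/L^2$. The proofs build on the finding of Zhang, Yu, Lu and He that backpropagated labels remain separable. We make such a separation uniform over a sphere of labels and then apply a fixed-point theorem.

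## 1 Introduction

The decision of a neural network can often be changed by editing a handful of pixels. In the strongest form of this attack, the adversary prescribes the entire output. Given a network $f:\mathbb R^d\to\mathbb R^k$, an input $x$ and a target $z$, it looks for $u$ with
$$f(x+u)=z,\qquad \|u\|_0\le s. \tag{1}$$

Shamir et al. (2019) asked which parameters determine the number of coordinates that an attack must change. They proposed to solve (1) by following a segment in the output space and lifting it, one linear region at a time, to a few coordinates of unrestricted magnitude. Counting equations suggests that $s\approx k$ suffices at any depth, and $k+1$ pixels worked in their experiments. However, the lifted path can get stuck where the network folds, so the argument does not show that a solution exists.

The question is nontrivial even for $s=d$, where it asks whether $f$ is surjective. Jiang and Haghtalab (2025) raised surjectivity as a safety problem, since a surjective model can be made to produce any output. They proved it for several architectures with generic weights, and observed that generic weights do not suffice for ReLU networks. This leaves the following question.

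> *How many input coordinates does it take to reach every output of a typical ReLU network?*

Our starting point is the work of Zhang et al. (2022) on a random two-layer network $a^\top\sigma(Wx)$. They compare its input gradient $W^\top D_xa$ with the vector $W^\top a$, obtained by backpropagating without the gates $D_x$. Using Gaussian conditioning, they show that $a^\top WW^\top D_xa>0$ except with exponentially small probability. As a result, the adversarial noises of a whole dataset are linearly separable.

We regard every unit vector $y\in\mathbb R^k$ as a label and backpropagate it to an input $\phi(y)$. If $\langle y,f(\phi(y))\rangle>0$ for all labels at once, Brouwer's theorem gives an exact solution of (1) for every target. For networks with Gaussian weights, this leads to the following results.

- At fixed depth, any $O(k)$ coordinates chosen in advance suffice, provided every hidden width is at least a constant multiple of $k$. There is no upper bound on the widths or their ratios.
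- The predicted $k+1$ coordinates suffice when $d\ge((k+1)e^{L^2})^{O(1)}$ and the width is a sufficiently large polynomial in $k$ and $L$.
- Depth matters in general. We determine the number of coordinates up to a constant factor, and the threshold for surjectivity up to a factor $1+o(1)$.

### 1.1 Related work

Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari and Wu (2022) proved that gradient attacks change the sign of a random network. De Palma et al. (2019) gave a lower bound on the number of bit flips needed to do so. These works concern one output and a given input. They do not solve a system such as (1).

Surjectivity is $\Pi_2^P$-complete in the worst case, already with one hidden layer (arXiv:2612.24241). Its counterpart, injectivity, has been studied for random layers by Puthawala et al. (2022). Montanari and Subag (2023) study the solvability of smooth Gaussian systems on the sphere. We know of no earlier threshold for surjectivity or sparse control of deep random ReLU networks.

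Several of our ingredients have earlier sources. Jiang and Haghtalab (2025) use fixed points and degree theory to prove surjectivity. Arora et al. (2015) use transposed random weights to approximately invert a few layers at a typical target. Gaussian conditioning is a standard tool of Bayati and Montanari (2011) and Montanari and Wu (2022). Lemmas C.1 and C.2 are versions of known kernel and local linearity estimates (Cho and Saul, 2009; Daniely et al., 2016; Hayou et al., 2019; Bartlett et al., 2021), proved here in the form we need. Boosting a second moment bound by concentration is an idea of Frieze (1990).

## 2 Problem Setup and Notations

We consider a network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$:
$$h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m_\ell}\;\sigma(W_\ell h_{\ell-1}(x)),\qquad f(x)=Ah_L(x)\in\mathbb R^k.$$
Here $x\in\mathbb R^d$, $\sigma$ is the ReLU, and all entries of $W_1,\dots,W_L,A$ are independent $\mathcal N(0,1)$ variables.

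We write $f_b$ for the same network with bias vectors $b$ added to its layers. The biases are arbitrary and may depend on the weights. The map $f$ is positively homogeneous. Since each layer is Lipschitz, for every $b$ and $x$ we have
$$\sup_u\|f_b(x+u)-f(u)\|<\infty. \tag{2}$$

**Definition 1 (Control).** A set $S\subseteq[d]$ *controls* the network if $f_b(x+\mathbb R^S)=\mathbb R^k$ for all $b$ and all $x$. Let $s^+$ be the least size of such a set. Let $s^-$ be the least $s\le d$ such that $\{f_b(x+u):\|u\|_0\le s\}=\mathbb R^k$ for some $b$ and some $x$. Either number is $\infty$ if it does not exist.

We prove upper bounds on $s^+$ and lower bounds on $s^-$. In particular, the lower bounds allow the attacked coordinates to depend on the target. A Lipschitz image of a space of dimension less than $k$ has measure zero in $\mathbb R^k$, so
$$k\le s^-\le s^+. \tag{3}$$

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $|z|$ is taken coordinatewise. The unit ball of $\mathbb R^k$ is $\mathbb B^k$. For a bounded set $T$, let $\operatorname{rad}T=\sup_{v\in T}\|v\|$ and $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is standard Gaussian. The letters $c,C$ and the symbol $O(\cdot)$ involve absolute constants. The letter $K$ denotes a constant depending only on the failure probability $\delta$, unless stated otherwise. Constants may change from line to line.

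## 3 Provable Control of the Output

All our positive results use the following form of a classical consequence of Brouwer's theorem.

**Lemma 3.1.** Suppose that $\phi:\mathbb B^k\to\mathbb R^S$ is continuous and that $\langle y,f(\phi(y))\rangle>0$ for every unit vector $y$. Then $S$ controls the network.

*Proof.* Fix $b,x,z$ and let $F(y)=f_b(x+R\phi(y))-z$. By (2), homogeneity and compactness, $\langle y,F(y)\rangle>0$ on the unit sphere when $R$ is large. If $F$ had no zero in $\mathbb B^k$, the map $-F/\|F\|$ would have a fixed point $y$. This would be a unit vector with $\langle y,F(y)\rangle<0$. ∎

We first construct $\phi$ for networks of arbitrary widths, and then find the exact effect of depth.

### 3.1 Control at Any Width

**Theorem 3.2.** There is an absolute constant $C_0$ with the following property. Fix $S\subseteq[d]$ and let $t=C_0^{-L}\min(|S|,m_1,\dots,m_L)$. If $k\le t$, then $S$ controls the network with probability at least $1-8Le^{-t}$.

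*Proof Outline.* Up to an invertible change of the label, we take
$$\phi(y)=W_1^\top\cdots W_L^\top A^\top y,$$
with $W_1$ restricted to the columns in $S$. For $L=k=1$, the quantity $f(\phi(1))$ is a positive multiple of the form $a^\top WW^\top D_xa$ of Zhang et al. Our input $x=\phi(1)$ depends on the weights, so we condition on the backward pass where they condition on the forward pass.

At each layer we write $\sigma(z)=(z+|z|)/2$. The linear part carries the label. The other part contributes a centered noise, which we bound for all labels at once by tracking Gaussian widths. The result is
$$\|f(\phi(y))-2^{-L/2}y\|\le2^{-L/2-1}\qquad\text{for all }y\in\mathbb B^k, \tag{4}$$
so Lemma 3.1 applies. Appendix B gives the full proof. ∎

The margin in (4) allows the weights to move away from their initial values.

**Corollary 3.3.** Let $d=m_1=\dots=m_L=m$ and $k\le t=C_0^{-L}m$, with $C_0$ large enough. With probability at least $1-10Le^{-t}$, every network whose matrices are within $C_0^{-L}\sqrt m$ of $W_1,\dots,W_L,A$ in operator norm is surjective, for all biases.

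*Proof.* Except with probability $(L+1)e^{-m/2}$, all the random matrices have norm at most $3\sqrt m$. The map of Appendix B satisfies $\|\phi(y)\|\le2/\sqrt m$. Replacing the matrices one at a time therefore changes $f(\phi(y))$ by at most $8(L+1)6^LC_0^{-L}<2^{-L/2-1}$. Now use (4) and Lemma 3.1. ∎

**Remark 1.** Control is impossible if $|S|<k$ or if some $m_\ell<k$. At fixed depth, Theorem 3.2 is therefore optimal up to a constant factor in every width.

### 3.2 Control at Any Depth

From now on all hidden layers have width $m$. The first result confirms the count predicted by Shamir et al.

**Theorem 3.4.** For every $\delta>0$ there is $K$ such that, if $d\ge((k+1)e^{L^2})^K$ and $m\ge K(kL)^{70}$, then with probability at least $1-\delta$,
$$k\le s^-\le s^+\le k+1.$$

The next result covers all input dimensions. It shows that the exponential dependence on $L^2$ above is necessary, even to obtain $s^-=O(k)$.

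**Theorem 3.5.** Let $d\ge k$, $\Lambda=\log(edL/k)$ and $s_*=k(1+L^2/\Lambda)$. For every $\delta>0$ there is $K$ such that, if $m\ge Kk(L\Lambda)^{25}$, then with probability at least $1-\delta$:

1. $s^-\ge s_*/K$. In particular, no choice of biases makes the network surjective if $d<s_*/K$.
2. If $d\ge Ks_*$, then $s^+\le Ks_*$.

When all coordinates may change, we also find the constant.

**Theorem 3.6.** Let $k_*=9\pi^2d\log L/L^2$. For all $\delta,\eta\in(0,1)$ there is $K=K(\delta,\eta)$ such that, if $k,L\ge K$ and $m\ge dL^{24}$, then with probability at least $1-\delta$:

1. If $k\le(1-\eta)k_*$, then $f_b$ is surjective for all $b$.
2. If $k\ge(1+\eta)k_*$, then for all $b$ the image of $f_b$ misses a half-space.

*Proof Outline for Theorems 3.4–3.6.* On sparse unit inputs, the output is approximately a common Gaussian vector, of length about $\sqrt k$, plus a fluctuation. Each coordinate of the fluctuation has variance about $\nu\sim9\pi^2/(2L^2)$. At large depth there are about $(dL/s)^s$ weakly correlated fluctuations, and each cancels the common vector with probability about $e^{-k/(2\nu)}$. The transition is therefore at
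$$s\log(dL/s)\approx k/(2\nu).$$

Below the transition, a bound on Gaussian width confines all outputs to a half-space. Above it, a second moment argument finds a sparse input $x$ with $f(x)$ close to zero. Conditioning on this forward pass leaves the backward pass Gaussian and nondegenerate. We attach to each label $y$ a normalized gradient step from $x$, and these steps satisfy the hypothesis of Lemma 3.1. Appendix C gives the full proofs. ∎

## 4 Discussion and Conclusion

For random ReLU networks, counting equations gives the right answer to (1) when there are enough pixels to choose from: $k+1$ of them reach every output. Once $L^2$ is much larger than $\log(edL/k)$, more pixels are needed, and eventually the network is not surjective at all.

Our results have several limits. As in Shamir et al., the modified coordinates may take arbitrarily large values. We prescribe the whole output, so the upper bounds give targeted attacks on the predicted class, while the lower bounds do not exclude cheaper attacks on the class alone. The controlling sets in Theorems 3.4 and 3.5 depend on the weights, and we give no efficient algorithm to find them. The width exponents are not optimized. The sharp dependence on depth for narrow networks remains open.

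## Appendix A Standard Tools

We use Bernstein's inequality for subexponential variables, volume bounds for nets, and the following facts. Facts T1–T4 can be found in Ledoux and Talagrand (1991) and Vershynin (2018).

- **T1 (Concentration).** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$. Consequently, the distance to a set of Gaussian measure $p$ exceeds $\sqrt{2\log(1/p)}+\sqrt{2t}$ with probability at most $e^{-t}$.
- **T2 (Singular values).** For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+\sqrt{2t}$ of $\sqrt m$, except with probability $2e^{-t}$.
- **T3 (Chevet).** A standard Gaussian matrix $X$ with $m$ rows satisfies $\sup_{v\in T}\|Xv\|\le C(w(T)+(\sqrt m+\sqrt t)\operatorname{rad}T)$, except with probability $e^{-t}$.
- **T4 (Gaussian width).** A 1-Lipschitz map does not increase $w$. A finite set satisfies $w(T)\le\sqrt{2\log|T|}\operatorname{rad}T$. In general, $w(T)\le C\int_0^{2\operatorname{rad}T}\sqrt{\log\mathsf N(T,\xi)}\,d\xi$, where $\mathsf N$ is the covering number.
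- **T5 (Contraction; Ledoux and Talagrand, 1991, Theorem 4.12).** Let $\varepsilon_i$ be independent random signs, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For $p\ge1$, the $L^p$ norm of $\sup_{v\in T}|\sum_i\varepsilon_i\varphi_i(v_i)|$ is at most twice that of $\sup_{v\in T}|\sum_i\varepsilon_iv_i|$.
- **T6 (Hypercontractivity; Nelson, 1973).** If standard Gaussian vectors $g,g'$ are jointly Gaussian with cross-covariance $rI$, then $\mathbb P(g\in E,g'\in E')\le(\mathbb P(g\in E)\mathbb P(g'\in E'))^{1/(1+|r|)}$.

## Appendix B Proofs for Theorem 3.2

In this appendix, $\omega(T)=w(T)+\sqrt t\operatorname{rad}T$.

### B.1 The Noise Created by the Gates

**Lemma B.1.** Let $X$ be a standard Gaussian matrix with $m$ rows, and let $G$ consist of its last $k$ columns. Let $T$ be a fixed bounded set containing $0$, and let $k\le t\le m$. Except with probability $e^{-t}$,
$$\sup_{v\in T}\big\|G^\top|Xv|\big\|\le C\sqrt m\,\omega(T).$$

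*Proof.* Let $x_i$ be the rows of $X$. Fix a unit vector $a$ supported on the last $k$ coordinates, and put
$$\xi=Xa,\qquad Z_a=\sup_{v\in T}\Big|\sum_i\xi_i|\langle x_i,v\rangle|\Big|.$$
Multiplying the rows by independent signs $\varepsilon_i$ preserves their law and multiplies the $i$th summand by $\varepsilon_i$. Apply T5 conditionally on $X$, with $\varphi_i(u)=\operatorname{sign}(\xi_i)|u|$. This gives
$$\|Z_a\|_{L^p}\le2\Big\|\sup_{v\in T}\Big|\Big\langle\sum_i\varepsilon_i\xi_ix_i,v\Big\rangle\Big|\Big\|_{L^p}.$$

We have $\sum_i\varepsilon_i\xi_ix_i=(\sum_i\varepsilon_i\xi_i^2)a+\|\xi\|g$, where $g$ is standard Gaussian on $a^\perp$ and independent of $(\xi,\varepsilon)$. Take $p=3t$. The $L^p$ norms of $\sum_i\varepsilon_i\xi_i^2$, $\|\xi\|$ and $\sup_T|\langle g,v\rangle|$ are at most $C\sqrt{mt}$, $C\sqrt m$ and $C\omega(T)$, by Bernstein's inequality and T1.

Markov's inequality now gives $Z_a\le C\sqrt m\,\omega(T)$, except with probability $e^{-3t}$. A union bound over a $1/2$-net of at most $5^k\le e^{2t}$ vectors $a$ finishes the proof. ∎

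### B.2 Proof of Theorem 3.2

Delete the input coordinates outside $S$, and put $m_0=|S|$ and $\beta=C_0^{-L/2}$. Then $\sqrt{t/m_\ell}\le\beta$ for all $\ell$.

**Conditioning on the backward pass.** Define
$$G_L=A^\top,\qquad U_\ell=G_\ell(G_\ell^\top G_\ell)^{-1/2},\qquad G_{\ell-1}=W_\ell^\top U_\ell.$$
Let $W'_\ell$ be an independent copy of $W_\ell$, and set $\tilde W_\ell=(I-U_\ell U_\ell^\top)W_\ell+U_\ell U_\ell^\top W'_\ell$.

The matrix $U_\ell$ has orthonormal columns and depends only on the higher layers. Given those layers, $G_{\ell-1}$ and $\tilde W_\ell$ are independent standard Gaussian matrices. Hence $G_0,\dots,G_L,\tilde W_1,\dots,\tilde W_L$ are all independent and standard Gaussian, and
$$W_\ell=U_\ell G_{\ell-1}^\top+(I-U_\ell U_\ell^\top)\tilde W_\ell. \tag{5}$$

Let $\phi(y)=G_0(G_0^\top G_0)^{-1}y$, and define
$$T_\ell=h_\ell(\phi(\mathbb B^k)),\qquad p_\ell(y)=G_\ell^\top h_\ell(\phi(y)),$$
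$$\omega_\ell=\omega(T_\ell),\qquad E_\ell=\sup_{y\in\mathbb B^k}\|p_\ell(y)-2^{-\ell/2}y\|.$$
Then $p_L=f\circ\phi$ and $E_0=0$. By T2, $\operatorname{rad}T_0\le2/\sqrt{m_0}$ except with probability $2e^{-t}$. In that case $\omega_0\le4\beta$, since $T_0$ lies in a space of dimension $k$.

**One layer.** Condition on $G_0,\dots,G_{\ell-1}$ and $\tilde W_1,\dots,\tilde W_{\ell-1}$. By (5), this fixes $T_{\ell-1}$ and $p_{\ell-1}$. Suppose that $\omega_{\ell-1},E_{\ell-1}\le1$. We claim that, except with probability $6e^{-t}$,
$$\omega_\ell\le C(\omega_{\ell-1}+\beta),\qquad E_\ell\le E_{\ell-1}+C(\omega_{\ell-1}+\beta). \tag{6}$$

Drop the index $\ell$ from $m,G,U,\tilde W$, and let $X=[\tilde W,G]$. For $h=h_{\ell-1}(\phi(y))$, identity (5) gives
$$z:=W_\ell h=\tilde Wh+Gq,\qquad q=(G^\top G)^{-1/2}\big(p_{\ell-1}(y)-U^\top\tilde Wh\big).$$
By T2, $\|m^{-1/2}(G^\top G)^{1/2}-I\|\le3\beta$. The matrix $U^\top\tilde W$ is standard Gaussian with $k$ rows, so T3 gives $\|U^\top\tilde Wh\|\le C$ on $T_{\ell-1}$. Therefore $\|q\|\le C/\sqrt m$. It follows that $z=Xv$ for some $v$ in the set
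$$\hat T=T_{\ell-1}\times(C/\sqrt m)\mathbb B^k.$$
This set does not depend on $X$, and $\omega(\hat T)\le\omega_{\ell-1}+C\beta$.

By T3, $\sqrt t\operatorname{rad}T_\ell\le C\omega(\hat T)$. By T4, $w(T_\ell)\le\sqrt{2/m}\,w(X\hat T)$. As a function of $X$, the quantity $w(X\hat T)$ has mean at most $\sqrt m\,w(\hat T)$ and Lipschitz constant at most $\sqrt m\operatorname{rad}\hat T$. So T1 gives $w(T_\ell)\le C\omega(\hat T)$, which proves the first half of (6).

For the second half, (5) gives $G^\top z=(G^\top G)^{1/2}p_{\ell-1}(y)$. Thus
$$p_\ell(y)=\frac{(G^\top G)^{1/2}p_{\ell-1}(y)}{\sqrt{2m}}+\frac{G^\top|Xv|}{\sqrt{2m}}.$$
The first term is within $C\beta$ of $2^{-1/2}p_{\ell-1}(y)$. The second has norm at most $C\omega(\hat T)$ by Lemma B.1. This proves (6).

**Conclusion.** Iterating (6) gives $\omega_\ell+E_\ell\le C^{\ell+1}\beta$. For large $C_0$, this is at most $2^{-L/2-1}$ for every $\ell\le L$. This keeps the induction hypothesis valid and proves (4). The total failure probability is at most $(6L+2)e^{-t}$. ∎

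## Appendix C Proofs for Theorems 3.4–3.6

We write $h=h_L$ and assume $\delta<1/10$. It suffices to bound each failure probability by a fixed multiple of $\delta$.

### C.1 Geometry of the Last Hidden Layer

For standard Gaussians $g,g'$ with correlation $\rho$,
$$2\,\mathbb E\,\sigma(g)\sigma(g')=\kappa(\rho):=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}$$
(Cho and Saul, 2009). Let $\kappa_L$ be the $L$-fold iterate of $\kappa$, and put
$$\nu=1-\kappa_L(0),\qquad r(\rho)=\frac{\kappa_L(\rho)-\kappa_L(0)}{\nu}.$$

**Lemma C.1.**

1. $0\le\kappa_L(\rho)-\rho\le CL(1-\rho)^{3/2}$.
2. $c/L^2\le\nu\le\min(1-1/\pi,\,C/L^2)$, and $\nu L^2\to9\pi^2/2$ as $L\to\infty$.
3. $0\le r(\rho)\le\rho$ on $[0,1]$, and $|r(\rho)|\le C/(L\sqrt{1-\rho})$ on $[-1,1)$.

*Proof.* Since $\kappa'(\rho)=1-\arccos(\rho)/\pi$, the function $\kappa$ is increasing, convex and 1-Lipschitz. Its values at $-1,0,1$ are $0,1/\pi,1$. Integrating $1-\kappa'$ shows that $(\kappa(\rho)-\rho)/(1-\rho)^{3/2}$ lies between two positive constants and tends to $2\sqrt2/(3\pi)$ as $\rho\to1$. This gives part 1.

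Let $\psi(\rho)=(1-\rho)^{-1/2}$. Convexity gives $1-\kappa(\rho)\ge(1-\rho)/2$. By the mean value theorem, $\psi(\kappa(\rho))-\psi(\rho)$ therefore lies in $[c,C]$ and tends to $\sqrt2/(3\pi)$ as $\rho\to1$. Summing these increments, and using $\kappa_L(0)\ge\kappa(0)$, gives part 2.

The first claim of part 3 follows from the convexity of $\kappa_L$. For the second, take $j=\lceil\psi(\rho)/c\rceil$, so that $\kappa_j(-1)\ge\max(\rho,0)$. Both $\kappa_L(\rho)$ and $\kappa_L(0)$ lie in $[\kappa_L(-1),\kappa_{L+j}(-1)]$. This interval consists of $j$ steps of length at most $C/L^3$. Dividing by $\nu$ proves the claim. ∎

Let $0<\epsilon\le c/L^2$. For the analysis only, append $\lceil1/\epsilon\rceil$ independent Gaussian columns to $W_1$. We call the corresponding basis vectors *auxiliary inputs*.

Let $\mathcal X$ be a fixed set of $N\ge1$ unit vectors of $\mathbb R^d$, where each $x\in\mathcal X$ is supported in a set $S_x$ of size $s$. Put $V_x=\{u\in\mathbb R^{S_x}:u\perp x\}$. Let $M_x$ be the linear map obtained from $h$ by freezing all gates at their values on $x$. Then $M_xx=h(x)$.

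**Lemma C.2.** Suppose that
$$m\ge KL^2\epsilon^{-2}\big(\log N+s\log(ed/s)+sL+s\log(1/\epsilon)\big).$$
With probability at least $1-\delta$, the hidden layers have the following properties.

- **(G1)** On each coordinate subspace of $\mathbb R^d$ of dimension $s$, the maps $h$ and $M_x$ are $C^L$-Lipschitz.
- **(G2)** $|\langle h(x),h(x')\rangle-\kappa_L(\langle x,x'\rangle)|\le\epsilon$ whenever each of $x,x'$ is an $s$-sparse unit vector of $\mathbb R^d$ or an auxiliary input.
- **(G3)** $\|h(x+u)-h(x)-M_xu\|^2\le C(L\|u\|^3+\epsilon)$ for all $x\in\mathcal X$ and $u\in V_x$ with $\|u\|\le1/L$.

*Proof.* Property (G1) follows from T2, applied to $W_2,\dots,W_L$ and to all submatrices of $W_1$ with $s$ columns. Given (G1), it suffices to prove (G2) and (G3) on nets of mesh $c\epsilon C^{-L}$. By the hypothesis on $m$, a union bound does this if each fixed pair of inputs fails with probability at most $CLe^{-cm\epsilon^2/L^2}$.

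For (G2), let $a,b$ be the images of the two inputs at one layer, and let $a',b'$ be their images at the next. Given $a,b$, Bernstein's inequality gives
$$\big|\langle a',b'\rangle-\|a\|\|b\|\kappa(\cos\angle(a,b))\big|\le(c\epsilon/L)\|a\|\|b\|,$$
except with probability $2e^{-cm\epsilon^2/L^2}$. The same holds for the pairs $(a,a)$ and $(b,b)$. Each layer thus changes the norms by a factor $1+O(c\epsilon/L)$ and adds an error $O(c\epsilon/L)$ to the cosine. These errors accumulate at most additively because $\kappa$ is 1-Lipschitz. This proves (G2).

For (G3), take the inputs $x$ and $x+u$, and let $\theta=\|u\|$. We have just seen that $\|a\|\ge1/2$ at every layer. Since $\kappa(\rho)\ge\rho$, we also have $\mathbb E\|a'-b'\|^2\le\|a-b\|^2$. Bernstein's inequality then gives $\|a-b\|\le2\theta$ at every layer.

Let $\Delta$ be $b$ minus the image of $x+u$ under the frozen network at the same layer. For a row $g$ of the next weight matrix, the corresponding coordinate of $\Delta'$ is
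$$\sqrt{2/m}\,\big(\mathbf 1\{\langle g,a\rangle>0\}\langle g,\Delta\rangle+|\langle g,b\rangle|\mathbf 1_F\big),$$
where $F$ is the event that the gates at $a$ and $b$ differ.

We have $\mathbb P(F)\le C\theta$, and $|\langle g,b\rangle|\le|\langle g,b-a\rangle|$ on $F$. The event $F$ depends only on the direction of the projection of $g$ onto a plane containing $a$ and $b$. Hence $\mathbb E[\langle g,v\rangle^2\mathbf 1_F]\le2\|v\|^2\mathbb P(F)$ for every $v$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E\|\Delta'\|^2\le\|\Delta\|^2+C\theta^2\|\Delta\|+C\theta^3\le(1+C\theta)\|\Delta\|^2+C\theta^3.$$
With the required probability, Bernstein's inequality bounds the deviation from this mean by $(\epsilon/L)(1+\|\Delta\|^2)$. Initially $\Delta=0$, and $\theta\le1/L$. Iterating over the layers proves (G3). ∎

We record three deterministic consequences of (G1)–(G3).

**A common direction.** Let $\bar h$ be the average of $h$ over the auxiliary inputs, and let $\mu=\bar h/\|\bar h\|$. Put $\alpha_x=\langle h(x),\mu\rangle$ and $h^\perp(x)=h(x)-\alpha_x\mu$. For $s$-sparse unit vectors $x,x'$, both $\|\bar h\|^2$ and $\langle\bar h,h(x)\rangle$ equal $1-\nu+O(\epsilon)$. Therefore
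$$\alpha_x=\sqrt{1-\nu}+O(\epsilon),\qquad\langle h^\perp(x),h^\perp(x')\rangle=\nu\,r(\langle x,x'\rangle)+O(\epsilon). \tag{7}$$

**Nondegenerate derivatives.** Let $P_x$ be the projection onto the span of $\mu$ and $h(x)$. If $\epsilon\le cL^{-9}$, then for all $x\in\mathcal X$ and all unit vectors $u\in V_x$,
$$\|M_xu\|\le2,\qquad\|(I-P_x)M_xu\|\ge1/2. \tag{8}$$
To see this, put $\theta_0=\epsilon^{1/3}$ and $v=(h(x+\theta_0u)-h(x))/\theta_0$. By homogeneity, (G2), (7) and Lemma C.1(1),
$$\|v\|^2=1+O(L\theta_0),\qquad|\langle v,h(x)\rangle|+|\langle v,\mu\rangle|=O(L\theta_0).$$
By (G3), $\|M_xu-v\|=O(\sqrt{L\theta_0})$. Since $\|h^\perp(x)\|\ge c/L$, we get $\|P_xM_xu\|=O(L\sqrt{L\theta_0})$. This proves (8).

**Covering numbers.** For $s$-sparse vectors of norm at most $2$, homogeneity and (G2) give
$$\|h(x)-h(x')\|^2\le\|x-x'\|^2+16\epsilon. \tag{9}$$
Let $T$ be the image under $h$ of the balls of radius $2$ in $N'$ coordinate subspaces of dimension $s$. Using (9) at scales above $C\sqrt\epsilon$ and (G1) below, we obtain
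$$\log\mathsf N(T,\xi)\le C\big(\log N'+s\log(2+1/\xi)+sL\,\mathbf 1\{\xi\le C\sqrt\epsilon\}\big).$$
A bound of this form is preserved under taking subsets, and under sums and differences of a bounded number of sets. By T4, every set that satisfies it and has radius at most $R$ obeys
$$w(T)\le CR\sqrt{\log N'+s\log(2+1/R)}+C\sqrt{\epsilon sL}. \tag{10}$$

In the rest of the proof we condition on the hidden layers and write $z_0=A\mu\sim\mathcal N(0,I_k)$.

### C.2 Too Few Coordinates

**Proposition C.3.** Let $1\le s\le d$, $H=\log(edL/s)$ and $m\ge Ks(LH)^9$. Outside an event of probability $2\delta$, the inequality
$$\max(1/2,\,1-C/L^2)\,\|z_0\|>\sqrt{2\nu s}\,(\sqrt H+K) \tag{11}$$
implies that $\{f_b(x+u):\|u\|_0\le s\}$ misses a half-space for every $b$ and $x$.

*Proof.* Apply Lemma C.2 with $N=1$ and $\epsilon=cL^{-3}H^{-2}$. Let $T$ be the image of the $s$-sparse unit vectors under $h^\perp$. By (7), $(\operatorname{rad}T)^2\le\nu(1+H^{-2})$.

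Take a net of mesh $1/(LH)$ in the unit sphere of each coordinate subspace of dimension $s$. The logarithm of the total number of net points is at most $s(H+\log3H)\le s(\sqrt H+1)^2$. By T4, their image has Gaussian width at most $\sqrt{2\nu s}(\sqrt H+C)$.

By (9), the differences between $h(u)$ and the image of its net point have norm at most $C/(LH)$. By (10), they form a set of width at most $C\sqrt s/L\le C\sqrt{\nu s}$. Hence $w(T)\le\sqrt{2\nu s}(\sqrt H+C)$.

For every $s$-sparse unit vector $u$,
$$\langle f(u),z_0/\|z_0\|\rangle=\alpha_u\|z_0\|+\langle g,h^\perp(u)\rangle,$$
where $g$ is standard Gaussian on $\mu^\perp$ and independent of $z_0$. By T1, except with probability $\delta$, the last term is at least $-\sqrt{2\nu s}(\sqrt H+K)$ for all such $u$. By (7), $\alpha_u\ge\max(1/2,1-C/L^2)$.

Under (11), homogeneity therefore gives $\langle f(u),z_0\rangle\ge0$ for all $s$-sparse $u$. By (2), $\langle f_b(x+u),z_0\rangle$ is bounded below over these $u$. ∎

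### C.3 Enough Coordinates

Call a pair $(s,\tau)$ *admissible* if either $s=k+1$ and $\tau=\delta/(3k^2)$, or $s\ge K_1k$ and $\tau=1/4$. Here $K_1=K_1(\delta)$ is sufficiently large.

**Proposition C.4.** There is $K_2=K_2(\delta)$ with the following property. Let $(s,\tau)$ be admissible and $Q\ge\max(L,K_2)$. Put
$$B=\frac{L\log Q}{\tau},\qquad\lambda=\frac{(\sqrt k+K_2)^2}{2\nu}+K_2k\log B.$$
Suppose that $m\ge K_2sB^{23}$, that $N=|\mathcal X|\le Q^s$, and that the sets $S_x$ together use at most $sQ$ coordinates. Suppose also that
$$\frac{e^\lambda}{N}+\frac1{N^2}\sum_{x\ne x'\in\mathcal X}e^{2\lambda|r(\langle x,x'\rangle)|}\le\exp\Big(\frac{s\tau^8}{\log^5Q}\Big). \tag{12}$$
Then $s^+\le s$ with probability at least $1-6\delta$.

*Proof.* Delete the unused coordinates, and set
$$\epsilon=B^{-10},\qquad\theta=\frac{\tau^3}{L\log^2Q}.$$
Then $\epsilon\le\min(\theta^3,cL^{-9})$, and Lemma C.2 applies. Fix hidden layers satisfying its conclusion. The constants $K$ below do not depend on $K_2$.

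Let $J_x$ be the restriction of $AM_x$ to $V_x$, viewed as a $k\times(s-1)$ matrix. We write $\sigma_{\min}(J)=\min_{\|y\|=1}\|J^\top y\|$.

**Step 1: the nonlinear remainder.** Consider the vectors $h(x+u)-h(x)-M_xu$ with $x\in\mathcal X$, $u\in V_x$ and $\|u\|\le\theta$. By (G3), their norms are at most $C\sqrt{L\theta^3}$. By (8), the vectors $M_xu$ lie in $N$ balls of dimension $s-1$ and radius $2$, so (10) applies with $N'=N$. Together with T3 and $k<s$, this shows that except with probability $\delta$, all such $x,u$ satisfy
$$\|f(x+u)-f(x)-J_xu\|\le K\sqrt{L\theta^3s\log(Q/\theta)}\le\tfrac14\theta\tau\sqrt s. \tag{13}$$
The last step uses $L\theta\log(Q/\theta)\le C\tau^2/\log Q$, which holds because $Q\ge L$.

**Step 2: the backward pass given the forward pass.** Let $F_x$ be the event $\sigma_{\min}(J_x)\ge\tau\sqrt s$. We claim that
$$\mathbb P(F_x\mid z_0,f(x))\ge1-\delta. \tag{14}$$
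The conditioning fixes $AP_x$ and leaves the law of $A(I-P_x)$ unchanged. By (8), the conditional law of $J_x$ is that of $D+\Gamma\Sigma$. Here $D$ is fixed and has rank at most two, $\Gamma$ is standard Gaussian, and $\Sigma\succeq I/2$.

If $s\ge K_1k$, restrict $J_x$ to a subspace of $\ker D$ of dimension $s-3$. By T2, with probability at least $1-\delta$,
$$\sigma_{\min}(J_x)\ge\tfrac12\big(\sqrt{s-3}-\sqrt k-\sqrt{2\log(2/\delta)}\big)\ge\sqrt s/4.$$

If $s=k+1$, consider the square matrix $D\Sigma^{-1}+\Gamma$. Each column is within $\delta/k$ of the span of the others with probability at most $\delta/k$. When this happens for no column, each row of the inverse has norm at most $k/\delta$. In that case $\sigma_{\min}(J_x)\ge\delta/(2k^{3/2})\ge\tau\sqrt s$. This proves (14).

**Step 3: an approximate zero.** Except with probability $\delta$, we have $\|z_0\|\le\sqrt k+\sqrt{2\log(1/\delta)}$. In Steps 3 and 4 we condition on such a $z_0$. Then $f(x)\sim\mathcal N(\alpha_xz_0,\nu_xI)$, where $\nu_x=\|h^\perp(x)\|^2$. By (7), $|\alpha_x|\le1$, $\nu_x\le1$ and $1/\nu_x\le1/\nu+1$.

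Let $E_x$ be the event $\|f(x)\|\le\theta\tau\sqrt k/8$. Shifting the mean of $\mathcal N(0,\nu_xI)$ by $a$ multiplies the measure of a symmetric set by at least $e^{-\|a\|^2/(2\nu_x)}$, because $\cosh\ge1$. The ball defining $E_x$ contains the cube $[-\theta\tau/8,\theta\tau/8]^k$. Since $\theta\tau\ge B^{-4}$,
$$\mathbb P(E_x)\ge e^{-\|z_0\|^2/(2\nu_x)}(c\theta\tau)^k\ge e^{-\lambda}.$$

By (7), the correlation between corresponding coordinates of $f(x)$ and $f(x')$ is $r(\langle x,x'\rangle)+O(\epsilon L^2)$. So T6 gives
$$\frac{\mathbb P(E_x\cap E_{x'})}{\mathbb P(E_x)\mathbb P(E_{x'})}\le\exp\big(2\lambda|r(\langle x,x'\rangle)|+C\lambda\epsilon L^2\big).$$
Condition (12) implies $\lambda\le2s\log Q$, and hence $C\lambda\epsilon L^2\le s\tau^8/\log^5Q$. Define
$$Z=\frac1N\sum_{x\in\mathcal X}\frac{\mathbf 1_{E_x\cap F_x}}{\mathbb P(E_x)},\qquad\gamma=\frac{2s\tau^8}{\log^5Q}.$$
By (14), $\mathbb EZ\ge1-\delta$. By (12), $\mathbb EZ^2\le e^\gamma$. The Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge(1-2\delta)e^{-\gamma}$.

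**Step 4: boosting the probability.** With probability at least $1-3\delta$, there is a matrix $A'$ such that
$$A'\mu=z_0,\qquad Z(A')>0,\qquad\|A-A'\|_F\le K\sqrt\gamma.$$
If $\gamma\le\delta$, this holds with $A'=A$. Otherwise it follows from T1, applied to the restriction of $A$ to $\mu^\perp$.

Choose $x$ such that $E_x\cap F_x$ holds for $A'$. Since $(A-A')\mu=0$,
$$\|(A-A')h(x)\|\le K\sqrt{\gamma\nu_x}\le\frac{K\theta\tau\sqrt s}{\sqrt{\log Q}}.$$
By (8), passing from $A'$ to $A$ changes $J_x$ by at most $2K\sqrt\gamma$ in operator norm. For large $K_2$, the actual network therefore satisfies
$$\|f(x)\|\le\tfrac14\theta\tau\sqrt s,\qquad\sigma_{\min}(J_x)\ge\tfrac34\tau\sqrt s.$$

**Step 5: all labels at once.** Put $\phi(y)=x+\theta J_x^\top(J_xJ_x^\top)^{-1/2}y$. This map takes values in $\mathbb R^{S_x}$, and $\|\phi(y)-x\|\le\theta$ on $\mathbb B^k$. By (13), every unit vector $y$ satisfies
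$$\langle y,f(\phi(y))\rangle\ge\theta\,\sigma_{\min}(J_x)-\|f(x)\|-\tfrac14\theta\tau\sqrt s>0.$$
By Lemma 3.1, $S_x$ controls the network. ∎

We use two families $\mathcal X$ that satisfy the hypotheses.

**Product family.** Suppose that $Q$ is a large integer, $Q\ge\tau^{-20}$, $d\ge sQ$ and $\lambda\le\frac14s\log Q$. Take $s$ disjoint blocks of $Q$ coordinates. Let $\mathcal X$ consist of the $Q^s$ vectors that have exactly one nonzero entry, equal to $s^{-1/2}$, in each block.

For independent uniform $x,x'\in\mathcal X$, the variable $s\langle x,x'\rangle$ is binomial with parameters $s$ and $1/Q$. By Lemma C.1(3), the left side of (12) is at most
$$\mathbb Ee^{2\lambda\langle x,x'\rangle}\le(1+e^{2\lambda/s}/Q)^s\le\exp(sQ^{-1/2}).$$
This gives (12), since $Q^{-1/2}\log^5Q\le Q^{-2/5}\le\tau^8$.

**Spherical family.** Fix $\eta'\in(0,1/4]$. Suppose that $\tau=1/4$, $d\ge s$, $Q=L$ is large in terms of $\eta'$, and $\lambda\le(1-2\eta')(s-1)\log L$. Take a maximal $L^{\eta'-1}$-separated subset of $\mathbb B^{s-1}$ and lift it to the upper unit hemisphere of $\mathbb R^s$.

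Volume comparison gives $L^{(1-\eta')(s-1)}\le N\le(3L^{1-\eta'})^{s-1}\le L^s$. By Lemma C.1(3), distinct points satisfy $|r(\langle x,x'\rangle)|\le CL^{-\eta'}$. The left side of (12) is therefore at most
$$L^{-\eta'}+\exp(CsL^{-\eta'}\log L),$$
which gives (12) for large $L$.

### C.4 Proof of Theorem 3.4

Take $s=k+1$, $\tau=\delta/(3k^2)$ and $Q=\lceil((k+1)e^{L^2})^{K_3}\rceil$. By Lemma C.1(2),
$$\lambda\le Kk\big(L^2+\log(k+1)+\log\log Q\big).$$
For large $K_3=K_3(\delta)$, we thus have $\lambda\le\frac14s\log Q$ and $Q\ge\max(L,K_2,\tau^{-20})$.

The assumption on $d$ gives $d\ge sQ$. Also $B\le K(kL)^3$, so the assumption on $m$ gives $m\ge K_2sB^{23}$. Proposition C.4 with the product family yields $s^+\le k+1$. The other inequalities are (3). ∎

### C.5 Proof of Theorem 3.5

**Lower bound.** Let $a=a(\delta)>0$ be small. If $aL^2/\Lambda<1$, the claim follows from (3).

Otherwise take $s=\min(d,\lfloor akL^2/\Lambda\rfloor)$. Then $s\ge k$, so $H\le\Lambda$ and the width condition of Proposition C.3 holds. The right side of (11) is at most $K\sqrt{ak}$. The chi-square lower tail gives
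$$\mathbb P(\|z_0\|\le\delta\sqrt k/2)\le(e\delta^2/4)^{k/2}\le\delta.$$
For small $a$, inequality (11) therefore holds except with probability $\delta$, and we obtain $s^->s$. If $s=d$, this means $s^-=\infty$. In both cases $s^-\ge akL^2/\Lambda\ge as_*/2$.

**Upper bound.** Take $s=\lceil K_4s_*\rceil\le d$, $\tau=1/4$ and $Q=\max(L,\lfloor d/s\rfloor)$, where $K_4\ge K_1$ will be large. Let $Q_0=Q_0(\delta)\ge3$ exceed the thresholds on $Q$ required by Proposition C.4 and by both families with $\eta'=1/4$.

If $Q<Q_0$, then $L<Q_0$. Theorem 3.2 gives $s^+\le s$ once $K_4$ and the constant in the width condition are large.

Now let $Q\ge Q_0$. From $s\le3K_4kL^2$ and $d\le2sQ$, we get
$$\log Q\le\Lambda\le\log(6eK_4Q^4)\le(4+\log(6eK_4))\log Q.$$
It follows that
$$s\log Q\ge K_4k\log Q+\frac{K_4kL^2}{4+\log(6eK_4)}.$$
On the other hand, $\lambda\le Kk(L^2+\log\log Q)$, with $K$ independent of $K_4$. Hence $\lambda\le\frac14s\log Q$ for large $K_4$. The width condition holds because $sB^{23}\le CK_4k(L\Lambda)^{25}$.

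If $Q=\lfloor d/s\rfloor$, apply Proposition C.4 with the product family. Otherwise $Q=L$, and we apply it with the spherical family and $\eta'=1/4$. In both cases $s^+\le s$. ∎

### C.6 Proof of Theorem 3.6

Take $s=d$. Below, $o(1)$ tends to zero as $\min(k,L)\to\infty$ with $\delta$ and $\eta$ fixed.

Suppose that $k\le(1-\eta)k_*$. Then $d/k\to\infty$, so $(d,1/4)$ is admissible. With $Q=L$, Lemma C.1(2) gives
$$\lambda=(1+o(1))\frac{kL^2}{9\pi^2}\le(1-\eta/2)(d-1)\log L.$$
Also $K_2d(4L\log L)^{23}\le dL^{24}$ for large $L$. Proposition C.4, with the spherical family and $\eta'=\eta/4$, shows that $[d]$ controls the network.

Suppose that $k\ge(1+\eta)k_*$. Here $H=\log(eL)$, so Proposition C.3 applies and the right side of (11) equals $(1+o(1))\sqrt{k_*}$. Except with probability $\delta$, the left side is at least $(1-o(1))\sqrt k$. Thus (11) holds, and the image of every $f_b$ misses a half-space. ∎
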